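\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Rank}{rank}

\title{\LARGE \bf
Flat Outputs of Unbounded Order for Two-Input\\ Discrete-Time Systems at Singular Equilibria
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We show that the triangular normal form for two-input forward-flat discrete-time systems does not extend to equilibria where the underlying distributions drop rank, not even after an endogenous dynamic feedback of bounded dimension. For every $k\geq1$ we construct a polynomial system with three states and two inputs that is forward-flat around such an equilibrium, and for which the least number of input shifts in a flat output is exactly $k$. Around this equilibrium, an endogenous feedback needs at least $k$ states to produce a triangular form, and the smallest linearizing one has exactly $2k+2$ states.
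\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'{e}vine, Martin and Rouchon on continuous-time systems \cite{FLMR}. The trajectories of a flat system correspond one-to-one to the freely assignable trajectories of a flat output. Since a flat output may involve derivatives of the input, a basic question is how many of them are needed.

In discrete time, shifts take the place of derivatives. We admit only forward-shifts, as in \cite{KK}. This property is called forward-flatness or endogenous flatness, and we simply speak of flatness. A wider notion with backward-shifts is studied in \cite{Traj}.

The known structure theory of such systems is remarkably complete. Kolar, Sch\"{o}berl and Diwold \cite{Decomp} split a flat system into a smaller flat system and an endogenous feedback, and conclude that some flat output depends on the state alone. The splitting leads to a test in terms of distributions \cite{Test} or codistributions \cite{Dual}, which extends the static linearization test of \cite{Grizzle}. For two inputs, Diwold, Kolar and Sch\"{o}berl \cite{NF} obtain from these distributions an explicit triangular normal form. Starting from a state-dependent flat output, Schrotshamer, Kolar and Sch\"{o}berl linearize two-input systems with $n$ states by prolongations \cite{Two}, of which their proof needs at most $n-2$. They treat more inputs in \cite{Multi}.

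This theory rests on a regularity assumption, stated explicitly in \cite{Test}: the distributions have constant dimension near the equilibrium. We call an equilibrium singular if this fails. The definition of flatness contains no such assumption. Indeed, the flat output delivered by the normal form may break down at a point where another flat output works. In continuous time such points are called apparent singularities \cite{KLO}. It is therefore natural to ask whether the normal form of \cite{NF} exists around every equilibrium at which a two-input system is flat, possibly after a dynamic extension whose size depends only on $n$.

We answer this question in the negative by means of the systems
\begin{equation}
\begin{aligned}
x^{1,+} & =x^{2}+(x^{2})^{k+1}(x^{1}+x^{2})^{k}u^{1}+(x^{2})^{2k+1}x^{3}\\
x^{2,+} & =u^{1}\\
x^{3,+} & =u^{2}
\end{aligned}
\label{eq:family}
\end{equation}
with $k\geq1$. Around every equilibrium with $x^{2}\neq0$, the pair $(x^{1},x^{2})$ is a flat output. We prove that \eqref{eq:family} is also flat around the origin, but that there the best flat output involves the $k$-th shift of the input. An endogenous feedback that produces a triangular form around the origin has at least $k$ states, and the smallest linearizing one has $2k+2$ states. The flat output we construct is analytic, while the lower bounds hold for all smooth flat outputs and feedbacks. Among analytic systems with analytic flat outputs, three states and two inputs are the smallest dimensions for which the number of shifts can be unbounded. We are not aware of a published forward-flat system for which shifts of the input in the flat output are unavoidable.

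Section \ref{sec:flat} fixes the definitions and gives a first example without a normal form. Section \ref{sec:transf} develops the transformations from which our flat outputs are built. Section \ref{sec:main} contains the main theorem and its extension to other dimensions, and Section \ref{sec:example} works out the case $k=1$.

\section{Flatness Around an Equilibrium\label{sec:flat}}

We study smooth systems
\begin{equation}
x^{+}=f(x,u)\,,\quad\dim(x)=n\,,\quad\dim(u)=m\label{eq:sys}
\end{equation}
with $f(0,0)=0$. As in \cite{NF}, we require $\Rank(\partial_{(x,u)}f)=n$ and $\Rank(\partial_{u}f)=m$ at the origin. The systems \eqref{eq:family} meet these conditions.

By a function we mean a smooth germ at the origin that depends on finitely many of the variables $x,u,u_{[1]},u_{[2]},\dots$. The forward-shift is
\[
(\delta g)(x,u,u_{[1]},\dots)=g(f(x,u),u_{[1]},u_{[2]},\dots)\,,
\]
and we write $g_{[i]}=\delta^{i}g$. Where superscripts are needed for powers, we abbreviate $g_{[1]}$ by $g_{+}$. A unit is a function that does not vanish at the origin.

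\begin{defn}
\label{def:flat}An $m$-tuple of functions
\begin{equation}
y=\varphi(x,u,u_{[1]},\dots,u_{[q]})\label{eq:out}
\end{equation}
is a flat output around the origin if $(x,u)=F(y,y_{[1]},\dots,y_{[r]})$ for some $r$ and some smooth germ $F$. The least $q\geq0$ for which $y$ has the form \eqref{eq:out} is the order of $y$. The flat output is analytic if $\varphi$ and $F$ are real analytic.
\end{defn}

A system is flat around the origin if it has such a flat output. This is the notion of \cite[Definition~1]{NF}. After subtracting a constant, we assume that $y$ vanishes at the origin.

The explicit triangular form of \cite{NF} is reached by local diffeomorphisms $\hat{x}=\Phi_{x}(x)$, $\hat{u}=\Phi_{u}(x,u)$ and consists of nonempty blocks
\begin{equation}
\hat{x}_{j}^{+}=f_{j}(\hat{x}_{\kappa},z_{\kappa-1},\dots,z_{j-1})\,,\quad j=\kappa,\dots,1\,.\label{eq:tri}
\end{equation}
Here $z_{0},\dots,z_{\kappa-1}$ is a partition of the inputs and the states other than $\hat{x}_{\kappa}$, with $\hat{x}_{j}\subset(z_{j},\dots,z_{\kappa-1})$ for $j<\kappa$, and
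\begin{equation}
\Rank(\partial_{z_{j-1}}f_{j})=\dim(\hat{x}_{j})\,,\quad j=1,\dots,\kappa\,.\label{eq:rank}
\end{equation}

A system that admits this form around the origin has a flat output of order $0$. To see this, select in each $z_{j-1}$ a set of $\dim(\hat{x}_{j})$ components with respect to which the Jacobian of $f_{j}$ is invertible. Exactly $m$ of the variables $(\hat{x},\hat{u})$ are not selected. Solving the blocks in the order $j=\kappa,\dots,1$ expresses all the others by these $m$ variables and their shifts.

An endogenous dynamic feedback of dimension $d$ is a smooth feedback
\[
\chi^{+}=\alpha(x,\chi,\bar{u})\,,\quad u=\beta(x,\chi,\bar{u})
\]
with $\dim(\chi)=d$, $\dim(\bar{u})=m$, $\alpha(0)=0$ and $\beta(0)=0$ that is invertible in the following sense: substituting $\beta$ and its shifts for $u$ and its shifts has an inverse, which expresses $\chi$ and $\bar{u}$ as functions of $x,u,u_{[1]},\dots$. The closed loop then has the same functions and the same flat outputs as \eqref{eq:sys}, but the order of a flat output may change.

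A simple example shows that the normal form can fail at a singular equilibrium.

\begin{example}
\label{exa:first}Consider the system
\begin{equation}
\begin{aligned}
x^{1,+} & =x^{2}(1+x^{1}u^{1}u^{2})\\
x^{2,+} & =u^{1}\\
x^{3,+} & =u^{2}
\end{aligned}
\label{eq:first}
\end{equation}
and let $y^{1}=x^{1}$, $y^{2}=x^{3}/e$ with $e=1+x^{1}u^{1}u^{2}$. Shifting $y_{[1]}^{1}y^{2}=x^{2}x^{3}$ gives $e=1+y^{1}y_{[2]}^{1}y_{[1]}^{2}$. Since $x=(y^{1},y_{[1]}^{1}/e,ey^{2})$, the pair $y$ is a flat output around the origin.

Suppose that \eqref{eq:first} can be brought into the form \eqref{eq:tri} around the origin, with \eqref{eq:rank} valid at least at one point. The inputs $z_{0}$ enter only $f_{1}$, so $\Rank(\partial_{u}f)=2$ forces $\partial_{z_{0}}f_{1}$ to be square and invertible. Hence the image of $\partial_{u}f$ contains a vector field that depends on $x^{+}$ alone and does not vanish. In the original coordinates, its components $\gamma^{i}(x^{+})$ satisfy
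\[
\gamma^{1}\circ f=x^{1}x^{2}\,(u^{2}\,\gamma^{2}\circ f+u^{1}\,\gamma^{3}\circ f)\,.
\]
Setting $x^{1}=0$ shows that $\gamma^{1}=0$ identically. Thus the bracket vanishes identically, and its derivatives with respect to $u$ give $\gamma^{2}(0)=\gamma^{3}(0)=0$. This is a contradiction.
\end{example}

The system \eqref{eq:first} still has a flat output of order $0$. To bound the order from below, we pass to Taylor series at the origin. Let $\mathcal{R}$ be the ring of formal power series, each in finitely many of the variables $x,u,u_{[1]},\dots$, and let $\mathcal{K}$ be its field of fractions. Since $f$ is a submersion, $\delta$ is injective on $\mathcal{R}$ and extends to $\mathcal{K}$.

\begin{lem}
\label{lem:formal}Let $y$ be a flat output of order $q$ around the origin.
\begin{itemize}
\item[a)] Every $g\in\mathcal{R}$ is in a unique way a power series in finitely many of the $y_{[i]}$.
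\item[b)] If $\zeta\in\mathcal{R}^{\nu}$ satisfies $\mathrm{d}\zeta=J\,\mathrm{d}\zeta_{[1]}+L\,\mathrm{d}y$ with matrices $J,L$ over $\mathcal{K}$, then $\zeta$ is independent of $y_{[i]}$ for $i\geq\nu$.
\item[c)] The series of $x$ is independent of $y_{[i]}$ for $i\geq n+mq$.
\end{itemize}
\end{lem}

The proof, given in the appendix, uses standard rank arguments. It does not need $\Rank(\partial_{u}f)=m$, so the lemma also applies after an endogenous feedback.

\section{Transformations with Forward-Shifts\label{sec:transf}}

In this section, \eqref{eq:sys} is an analytic system with two inputs and $N$ is a positive integer. We denote by $\mathfrak{m}^{p}$ the set of analytic germs in two variables that have no terms of degree less than $p$.

\begin{defn}
\label{def:triple}Let $N/2\leq j\leq N$. Three analytic functions $\theta,w,v$ that vanish at the origin form a generating triple of level $j$ if $x$ and $u$ can be expressed analytically by them and their shifts, and if
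\begin{equation}
w=\theta_{+}A(\theta,\theta_{+})+\theta_{+}^{j}B(\theta,\theta_{+})\,w_{+}+\theta_{+}^{N}v\label{eq:level}
\end{equation}
with analytic germs $A$ and $B\in\mathfrak{m}^{N-j}$.
\end{defn}

Without the term in $w_{+}$, the pair $(\theta,v)$ would be a flat output. Our aim is to raise the power of $\theta_{+}$ in this term until it can be absorbed into $v$. Its leading part is $B_{0}(\theta)\theta_{+}^{j}w_{+}$ with $B_{0}(\theta)=B(\theta,0)$. Simply subtracting this from $w$ does not work, because recovering $w$ would then take infinitely many shifts. We therefore change $\theta$ as well, and define $(\tilde{\theta},\tilde{w})=T(\theta,w,t)$ by
\begin{equation}
\tilde{w}=w-B_{0}(\theta)\,t\,,\qquad\tilde{\theta}+\tilde{\theta}^{j}\tilde{w}=\theta+\theta^{j}w\,.\label{eq:T}
\end{equation}
For the parameter $t$ we insert the shift of the preserved quantity,
\begin{equation}
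t=\theta_{+}+\theta_{+}^{j}w_{+}=\tilde{\theta}_{+}+\tilde{\theta}_{+}^{j}\tilde{w}_{+}\,.\label{eq:t}
\end{equation}
Since $t$ can be computed from either pair, the transformation has an inverse that needs only one shift. The condition $B\in\mathfrak{m}^{N-j}$ ensures that $\theta$ changes only by a multiple of $\theta^{N}$.

A shear whose coefficient depends on a preserved quantity is the device behind Nagata's automorphism \cite{Nagata}. Transforming $(\theta,w)$ first and recovering $v$ by a division is familiar from affine modifications in algebraic geometry \cite{KZ}.

\begin{lem}
\label{lem:step}Let $(\theta,w,v)$ be a generating triple of level $j<N$. Then there is a generating triple $(\tilde{\theta},\tilde{w},\tilde{v})$ of level $j+1$ such that each of the pairs $(\theta,w)$ and $(\tilde{\theta},\tilde{w})$ is an analytic function of the other pair and its first shift.
\end{lem}

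We prove this lemma in the appendix. Applying it repeatedly yields a flat output.

\begin{lem}
\label{lem:flat}If $(\theta,w,v)$ is a generating triple of level $N-k$, then the system has an analytic flat output $y$ around the origin such that
\begin{itemize}
\item[a)] $y^{1}$, $y_{+}^{1}$ and $(y_{+}^{1})^{N}y^{2}$ are functions of $\theta_{[i]},w_{[i]}$ with $i\leq k+1$,
\item[b)] $\theta$ and $w$ are functions of $y^{1},\dots,y_{[k+1]}^{1}$ and $y^{2},\dots,y_{[k]}^{2}$.
\end{itemize}
\end{lem}

\begin{proof}
After $k$ applications of Lemma \ref{lem:step} we have a generating triple $(\hat{\theta},\hat{w},\hat{v})$ of level $N$, with coefficients $\hat{A}$ and $\hat{B}$. Each of the pairs $(\theta,w)$ and $(\hat{\theta},\hat{w})$ is a function of the other pair and its first $k$ shifts. Put
\[
y^{1}=\hat{\theta}\,,\qquad y^{2}=\hat{v}+\hat{B}(\hat{\theta},\hat{\theta}_{+})\,\hat{w}_{+}\,.
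\]
Then \eqref{eq:level} becomes
\begin{equation}
\hat{w}=y_{+}^{1}\hat{A}(y^{1},y_{+}^{1})+(y_{+}^{1})^{N}y^{2}\,.\label{eq:final}
\end{equation}
Hence $\hat{\theta}$, $\hat{w}$ and $\hat{v}=y^{2}-\hat{B}\hat{w}_{+}$ are analytic functions of $y$ and its shifts, and so are $x$ and $u$. Both a) and b) follow from \eqref{eq:final}.
\end{proof}

\section{Flat Outputs of Unbounded Order\label{sec:main}}

We now turn to the systems \eqref{eq:family}. The test of \cite{Test} starts with $\Delta_{1}=\Span\{\partial_{x^{3,+}}\}$ and then pushes forward $\Span\{\partial_{x^{3}},\partial_{u^{1}},\partial_{u^{2}}\}$. The image has dimension three for $x^{2}\neq0$ and dimension two for $x^{2}=0$, so the origin is singular.

\begin{thm}
\label{thm:main}For every $k\geq1$, the following holds for the system \eqref{eq:family} around the origin.
\begin{itemize}
\item[a)] There is an analytic flat output of order $k$.
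\item[b)] Every smooth flat output has order at least $k$.
\item[c)] Every endogenous dynamic feedback whose closed loop has a flat output of order $0$ has dimension at least $k$. This applies in particular if the closed loop admits the triangular form \eqref{eq:tri} with \eqref{eq:rank} valid at the origin.
\item[d)] The least dimension of an endogenous dynamic feedback whose closed loop is static feedback linearizable is $2k+2$.
\end{itemize}
\end{thm}

For the proof we put $N=2k+1$ and $(\theta,w,v)=(x^{1},x^{2},x^{3})$. Then $u=(w_{+},v_{+})$, and the system reduces to the single equation
\begin{equation}
\theta_{+}=w+Gw_{+}+w^{N}v\,,\quad G=w^{k+1}(\theta+w)^{k}\,.\label{eq:one}
\end{equation}
We may use $\theta_{+}$ as a coordinate in place of $w$. By \eqref{eq:one}, $w$ is a unit multiple of $\theta_{+}$, and $w-\theta_{+}$ is divisible by $\theta_{+}^{k+1}$. For $i\geq k+1$, the difference $w^{i}-\theta_{+}^{i}$ is thus divisible by $\theta_{+}^{2k+1}$, and therefore
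\begin{equation}
G\equiv\theta_{+}^{k+1}(\theta+\theta_{+})^{k}\pmod{\theta_{+}^{N}}\,.\label{eq:G}
\end{equation}
This congruence is the source of both the upper and the lower bounds.

\subsection{Construction of a Flat Output\label{subsec:upper}}

By \eqref{eq:one} and \eqref{eq:G}, there is an analytic function $\bar{v}$ of $(\theta,\theta_{+},w_{+},v)$ with
\begin{equation}
w=\theta_{+}-\theta_{+}^{k+1}(\theta+\theta_{+})^{k}w_{+}+\theta_{+}^{N}\bar{v}\,.\label{eq:start}
\end{equation}
For $w_{+}=0$ we have $\bar{v}=-(w/\theta_{+})^{N}v$. Hence $\bar{v}=0$ and $\partial_{v}\bar{v}=-1$ at the origin, and $v$ is an analytic function of $(\theta,\theta_{+},w_{+},\bar{v})$. It follows that $(\theta,w,\bar{v})$ is a generating triple of level $k+1=N-k$, with $A=1$ and $B=-(\theta+\theta_{+})^{k}$.

Let $y$ be the flat output of Lemma \ref{lem:flat}. The functions $\theta_{[i]},w_{[i]}$ with $i\leq k+1$ depend only on $x,u,\dots,u_{[k]}$. The same is then true for $y^{1}$, $y_{+}^{1}$ and $(y_{+}^{1})^{N}y^{2}$. It is also true for $y^{2}$, since $y_{+}^{1}$ is a nonzero analytic germ. Thus $y$ has order at most $k$, and part a) will follow from part b).

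By Lemma \ref{lem:flat}~b), the functions $w$ and $w^{N}v=\theta_{+}-w-Gw_{+}$ involve no shifts beyond $y_{[k+2]}^{1}$ and $y_{[k+1]}^{2}$. Neither does $v$, so
\begin{equation}
x=F_{x}(y^{1},\dots,y_{[k+2]}^{1},y^{2},\dots,y_{[k+1]}^{2})\,.\label{eq:Fx}
\end{equation}
The map $F_{x}$ has $2k+5$ arguments and is a submersion, because the components of $x$ have independent differentials. Complete it to a local diffeomorphism by $2k+2$ functions $\chi$, and take $\bar{u}=(y_{[k+3]}^{1},y_{[k+2]}^{2})$ as the new input. Then $\chi^{+}$ and $u$ are functions of $(x,\chi,\bar{u})$. This is an endogenous feedback of dimension $2k+2$, and in the coordinates given by the arguments of \eqref{eq:Fx} the closed loop is in Brunovsky form.

\subsection{Lower Bounds for the Parameterization}

From now on, $y$ is an arbitrary smooth flat output around the origin, and we calculate in $\mathcal{R}$. In the coordinates
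\begin{equation}
\theta,\ v,\ x^{+},\ u_{[1]},\ u_{[2]},\ \dots\label{eq:coord}
\end{equation}
a shifted series $\delta g$ is independent of $\theta$ and $v$. Moreover, $\theta_{+}^{p}$ divides $\delta g$ if and only if $\theta^{p}$ divides $g$. Since $k\geq1$, the congruence \eqref{eq:G} shows that $\partial_{\theta}G\neq0$ in these coordinates. Differentiation with respect to $\theta$ therefore gives, for all $a,b\in\mathcal{R}$,
\begin{equation}
\delta a=G\,\delta b\quad\Longrightarrow\quad a=b=0\,.\label{eq:noproj}
\end{equation}

The decomposition in \cite{Decomp} is found by differentiating the system equations with respect to the highest shift of $y$. We do the same for all shifts, and keep track of the order to which the derivatives vanish on $\theta=0$.

\begin{lem}
\label{lem:rho}For $l=1,2$, the series of $(\theta,w)$ contains a highest shift $y_{[\rho_{l}]}^{l}$, and the series of $v$ depends on $y_{[\rho_{l}+1]}^{l}$. Furthermore,
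\[
\min(\rho_{1},\rho_{2})\geq k\,,\qquad\max(\rho_{1},\rho_{2})\geq k+1\,.
\]
\end{lem}

\begin{proof}
Fix $l$. Let $a_{i},b_{i},c_{i}$ be the derivatives of $\theta,w,v$ with respect to $y_{[i]}^{l}$, and let them be zero for $i<0$. Differentiating \eqref{eq:one} yields
\begin{equation}
\delta a_{i-1}-G\,\delta b_{i-1}=\lambda a_{i}+\mu b_{i}+w^{N}c_{i}\,,\label{eq:rec}
\end{equation}
where $\lambda$ and $\mu$ are the derivatives of $f^{1}$ with respect to $x^{1}$ and $x^{2}$. The component $y^{l}$ is a function of $x$ and its shifts, and the shifts of $x$ do not contain the unshifted variable $y^{l}$. From $\partial y^{l}/\partial y^{l}=1$ we obtain
\begin{equation}
(a_{0},b_{0},c_{0})\neq0\quad\text{at the origin.}\label{eq:nonzero}
\end{equation}
For $i=0$ the left-hand side of \eqref{eq:rec} is zero. If $\theta$ divided both $a_{0}$ and $b_{0}$, it would divide $w^{N}c_{0}$ and hence $c_{0}$, contrary to \eqref{eq:nonzero}. Thus
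\begin{equation}
\theta\text{ does not divide both }a_{0}\text{ and }b_{0}\,.\label{eq:notboth}
\end{equation}
In particular, $\rho_{l}$ exists. Equation \eqref{eq:rec} for $i=\rho_{l}+1$ together with \eqref{eq:noproj} gives $c_{\rho_{l}+1}\neq0$.

Now suppose that $\theta^{p}$ divides $a_{i}$ and $b_{i}$, where $1\leq p\leq k+1$. Then \eqref{eq:G} and \eqref{eq:rec} imply
\[
\delta a_{i-1}\equiv\theta_{+}^{k+1}(\theta+\theta_{+})^{k}\,\delta b_{i-1}\pmod{\theta^{p},\ \theta_{+}^{N}}\,.
\]
We compare coefficients of powers of $\theta$ in the coordinates \eqref{eq:coord}. The coefficient of $\theta^{0}$ shows that $\theta_{+}^{N}$ divides $\delta a_{i-1}$. For $p\geq2$, the coefficient of $\theta^{p-1}$ shows that $\theta_{+}^{N}$ divides
\[
\binom{k}{p-1}\theta_{+}^{N-p+1}\,\delta b_{i-1}\,.
\]
Consequently,
\begin{equation}
\theta^{p}\mid a_{i},b_{i}\quad\Longrightarrow\quad\theta^{N}\mid a_{i-1}\,,\ \ \theta^{p-1}\mid b_{i-1}\,.\label{eq:descent}
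\end{equation}

For $i>\rho_{l}$ we have $a_{i}=b_{i}=0$. Starting from $i=\rho_{l}+1$ and $p=k+1$, repeated use of \eqref{eq:descent} gives
\begin{equation}
\begin{aligned}
\theta\mid b_{i} & \quad\text{for }i\geq\rho_{l}-k+1\,,\\
\theta\mid a_{i} & \quad\text{for }i\geq\rho_{l}-k\,.
\end{aligned}
\label{eq:div}
\end{equation}
If $\rho_{l}\leq k-1$, this contradicts \eqref{eq:notboth}. If $\rho_{l}\leq k$ for both $l$, then by \eqref{eq:div} all derivatives of $\theta$ with respect to $y$ and its shifts vanish at the origin. This is impossible, since $\theta$ is a coordinate.
\end{proof}

Parts c) and d) of Theorem \ref{thm:main} follow from this lemma. Consider an endogenous feedback of dimension $d$, so that the closed loop has $3+d$ states.

If the closed loop has a flat output of order $0$, then by Lemma \ref{lem:formal}~c) the state $v$ is independent of $y_{[i]}$ for $i\geq3+d$. By Lemma \ref{lem:rho}, it depends on some $y_{[i]}$ with $i\geq k+2$. Hence $d\geq k$.

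If the closed loop is equivalent to a Brunovsky form with chains of lengths $n_{1}$ and $n_{2}$, let $y$ be its linearizing output. The state then involves $y_{[i]}^{l}$ only for $i<n_{l}$. Lemma \ref{lem:rho} gives $n_{l}\geq\rho_{l}+2$, and so
\[
3+d=n_{1}+n_{2}\geq2k+5\,.
\]
The feedback of Section \ref{subsec:upper} attains this bound.

\begin{rem}
The flatness of \eqref{eq:family} depends on the exponent in its last term. If $w^{N}v$ is replaced by $w^{N+1}v$, then $(x^{1},x^{2})$ remains a flat output for $x^{2}\neq0$, but there is none around the origin. Indeed, $w$ is still a unit multiple of $\theta_{+}$, and $w-\theta_{+}$ lies in the ideal $(\theta,\theta_{+})^{N}$. The two sides of \eqref{eq:G} thus agree modulo $(\theta,\theta_{+})^{2N-1}$, which is contained in $(\theta^{2},\theta_{+}^{N+1})$. Whenever $\theta^{2}$ divides $a_{i}$ and $b_{i}$, we get
\[
\delta a_{i-1}\equiv(\theta_{+}^{N}+k\theta\theta_{+}^{N-1})\,\delta b_{i-1}\pmod{\theta^{2},\ \theta_{+}^{N+1}}\,,
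\]
so $\theta^{2}$ divides $a_{i-1}$ and $b_{i-1}$ as well. All $a_{i}$ would then vanish at the origin.
\end{rem}

\subsection{Lower Bound for the Order}

Lemma \ref{lem:formal}~c) and Lemma \ref{lem:rho} already show that the order grows with $k$. For the exact bound of part b), we use the fact that $\eta=(\theta,w)$ is a flat output away from $w=0$.

The Jacobian determinant of $(\eta,\dots,\eta_{[s]})$ with respect to the coordinates $(\theta,w,\dots,w_{[s]},v,\dots,v_{[s-1]})$ is $\pm(w\cdots w_{[s-1]})^{N}$, which is nonzero in $\mathcal{K}$. Hence the $\mathrm{d}\eta_{[i]}$ form a basis over $\mathcal{K}$ of the span of all differentials, as do the $\mathrm{d}y_{[i]}$. With $\rho=\max(\rho_{1},\rho_{2})$ we can write
\[
\mathrm{d}y=\sum_{i=0}^{s}P_{i}\,\mathrm{d}\eta_{[i]}\,,\qquad\mathrm{d}\eta=\sum_{i=0}^{\rho}Q_{i}\,\mathrm{d}y_{[i]}\,,
\]
with $2\times2$ matrices such that $P_{s}\neq0$ and $Q_{\rho}\neq0$. Insert the second relation and its shifts into the first. The coefficients of $\mathrm{d}y$ and $\mathrm{d}y_{[s+\rho]}$ give
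\begin{equation}
P_{0}Q_{0}=I\,,\qquad P_{s}\,\delta^{s}(Q_{\rho})=0\,.\label{eq:PQ}
\end{equation}
Thus $P_{0}$ is invertible and $s\geq1$. Solving the first relation for $\mathrm{d}\eta$ shows that $\zeta=(\eta,\dots,\eta_{[s-1]})$ meets the hypothesis of Lemma \ref{lem:formal}~b) with $\nu=2s$. Since $\eta_{[s-1]}$ depends on $y_{[\rho+s-1]}$, we conclude that $\rho+s-1<2s$, i.e.
\begin{equation}
s\geq\rho\geq k+1\,.\label{eq:s}
\end{equation}

We now return to the coordinates $x,u,u_{[1]},\dots$ and consider the variable $w_{[s]}=u_{[s-1]}^{1}$. It does not occur in $\eta_{[i]}$ for $i<s$, and \eqref{eq:one} gives
\[
\frac{\partial y}{\partial u_{[s-1]}^{1}}=P_{s}\begin{pmatrix}\delta^{s-1}G\\ 1\end{pmatrix}.
\]
Suppose this vector is zero. Then $(\delta^{s-1}G,1)^{T}$ spans the kernel of $P_{s}$. By \eqref{eq:PQ}, every column $(a,b)^{T}$ of $Q_{\rho}$ satisfies $\delta^{s-1}(\delta a-G\,\delta b)=0$. As $\delta$ is injective, \eqref{eq:noproj} yields $Q_{\rho}=0$, a contradiction. Therefore $y$ depends on $u_{[s-1]}^{1}$, and by \eqref{eq:s} its order is at least $k$. This completes the proof of Theorem \ref{thm:main}.

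\subsection{Other Numbers of States and Inputs}

The construction also determines the dimensions in which a bound on the order exists.

\begin{thm}
\label{thm:dim}Let $n\geq m\geq1$, and consider the analytic systems \eqref{eq:sys} with the stated rank conditions that have an analytic flat output around the origin. If $m=1$ or $n=m$, each of them has a flat output that depends only on $x$. If $n>m\geq2$, then for every $q$ one of them is polynomial and has no smooth flat output of order at most $q$ around the origin.
\end{thm}

\begin{proof}
For $n=m$ the state is a flat output. For $m=1$, suppose that an analytic flat output depends on $u_{[q]}$, with $q\geq0$ maximal. Then the highest input shift in $y_{[i]}$ is $u_{[q+i]}$. If $y_{[r]}$ is the highest shift in the parameterization of $x$, then $x$ depends on $u_{[q+r]}$, which is absurd.

For $n>m\geq2$, prolong the input $u^{2}$ of \eqref{eq:family} $n-m-1$ times, and add $m-2$ decoupled equations of the form $x^{+}=u$. The resulting system has $n$ states and $m$ inputs and meets the rank conditions. The flat output of Theorem \ref{thm:main} together with the decoupled states is a flat output.

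Equations \eqref{eq:one} and \eqref{eq:G} are unchanged, and \eqref{eq:coord} remains a coordinate system once the decoupled states are included. Hence \eqref{eq:descent} holds for every component of every smooth flat output $y$. If $(\theta,w)$ were independent of all $y_{[i]}$ with $i\geq k+1$, then \eqref{eq:descent} would again make all derivatives of $\theta$ vanish at the origin. By Lemma \ref{lem:formal}~c), the order of $y$ is therefore at least $(k+2-n)/m$, and $k$ is arbitrary.
\end{proof}

\section{Example\label{sec:example}}

For $k=1$ we have $N=3$, and \eqref{eq:one} reads
\[
\theta_{+}=w+w^{2}(\theta+w)\,w_{+}+w^{3}v\,.
\]
The triple \eqref{eq:start} has level $2$ with $B_{0}(\theta)=-\theta$, so one transformation \eqref{eq:T} suffices. In terms of the preserved quantity $\xi=\theta+\theta^{2}w$ it is
\[
\tilde{w}=w+\theta\xi_{+}\,,\qquad\tilde{\theta}=\frac{2\xi}{1+\sqrt{1+4\xi\tilde{w}}}\,.
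\]
The term $-\theta\theta_{+}^{2}w_{+}$ of \eqref{eq:start} cancels, which leaves $\tilde{w}\equiv\theta_{+}(1+\theta)$ modulo $\theta_{+}^{3}$. The identity
\[
(\theta-\tilde{\theta})\bigl(1+(\theta+\tilde{\theta})\tilde{w}\bigr)=\theta^{3}\xi_{+}
\]
gives $\theta\equiv\tilde{\theta}+\tilde{\theta}^{3}\theta_{+}$ modulo $\theta_{+}^{2}$. Hence
\[
y^{1}=\tilde{\theta}\,,\qquad y^{2}=\frac{\tilde{w}-(1+\tilde{\theta})\tilde{\theta}_{+}-\tilde{\theta}^{3}\tilde{\theta}_{+}^{2}}{\tilde{\theta}_{+}^{3}}
\]
is analytic at the origin. Up to adding a function of $(y^{1},y_{+}^{1})$ to $y^{2}$, it is the flat output of Lemma \ref{lem:flat}. It depends on $u_{[1]}^{1}$ through $\tilde{\theta}_{+}$.

For the parameterization we first compute
\begin{align*}
\tilde{w} & =(1+y^{1})y_{+}^{1}+(y^{1})^{3}(y_{+}^{1})^{2}+(y_{+}^{1})^{3}y^{2}\\
\xi & =y^{1}+(y^{1})^{2}\tilde{w}\,.
\end{align*}
Then $\theta$ is the solution near zero of $\theta+\theta^{2}\tilde{w}-\theta^{3}\xi_{+}=\xi$, and $w=\tilde{w}-\theta\xi_{+}$. Modulo $(y_{+}^{1})^{3}$ these functions satisfy
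\begin{align*}
\theta_{+} & \equiv y_{+}^{1}\\
w & \equiv y_{+}^{1}-y^{1}(y_{+}^{1})^{2}\tilde{w}_{+}\\
Gw_{+} & \equiv y^{1}(y_{+}^{1})^{2}\tilde{w}_{+}\,.
\end{align*}
This confirms directly that $v=(\theta_{+}-w-Gw_{+})/w^{3}$ has no pole. The state depends on $y^{1},\dots,y_{[3]}^{1}$ and $y^{2},\dots,y_{[2]}^{2}$, so the linearizing feedback has four states. Around an equilibrium with $x^{2}\neq0$, one state suffices.

\section{Conclusion}

The constant rank assumption behind the two-input normal form of \cite{NF} cannot be removed, and endogenous feedback of bounded dimension is no substitute for it. The same assumption is essential for the existence of a state-dependent flat output. At singular equilibria, flat systems with three states and two inputs realize every positive integer as the least order of a flat output.

For \eqref{eq:family} we have determined the least order and the least dimension of a linearizing endogenous feedback exactly. For the least dimension that yields an explicit triangular form, we have shown only that it lies between $k$ and $2k+2$. The systems have degree $2k+2$, so bounds that also involve the degree are not excluded. Our lower bounds concern forward-shifts and endogenous feedback, and make no statement about flat outputs with backward-shifts.

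\appendix

\subsection{Proof of Lemma \ref{lem:formal}}

a) Existence follows from Definition \ref{def:flat}. The differentials at the origin form a module over $\mathbb{R}[\delta]$, in which the components of $\mathrm{d}u$ generate a free submodule of rank $m$. The $m$ components of $\mathrm{d}y$ generate the whole module, so they satisfy no nontrivial relation over $\mathbb{R}[\delta]$. Hence all $\mathrm{d}y_{[i]}^{l}$ are linearly independent at the origin, which gives uniqueness.

b) Let $C_{i}\subset\mathcal{K}^{\nu}$ be the span of the columns of all matrices $\partial\zeta/\partial y_{[j]}$ with $j\geq i$. These spaces decrease with $i$ and are eventually zero. The hypothesis gives
\[
\frac{\partial\zeta}{\partial y_{[j+1]}}=J\,\delta\Bigl(\frac{\partial\zeta}{\partial y_{[j]}}\Bigr)\,,\quad j\geq0\,,
\]
and therefore $C_{i+1}=J\Span_{\mathcal{K}}(\delta C_{i})$. If $C_{i+1}=C_{i}$, the sequence is constant from there on, and so $C_{i}=0$. Thus the dimension drops in every step until it reaches zero, and $C_{\nu}=0$.

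c) Let $\zeta=(x,u,\dots,u_{[q-1]})$, with $\zeta=x$ for $q=0$. Every function can be expressed by $y$ and shifted functions. Hence $\mathrm{d}\zeta$ is a linear combination of $\mathrm{d}y$, $\mathrm{d}\zeta_{[1]}$ and the $\mathrm{d}u_{[i]}$ with $i>q$. The latter do not occur, because $\zeta$, $y$ and $\zeta_{[1]}$ depend only on $x,u,\dots,u_{[q]}$. Part b) now applies with $\nu=n+mq$.

\subsection{Proof of Lemma \ref{lem:step}}

From $N/2\leq j<N$ we have $j\geq1$ and $N\geq2$.

\emph{The transformation.} By the implicit function theorem, \eqref{eq:T} defines an analytic germ $T$ with $T(\theta,w,0)=(\theta,w)$. It can thus be solved for $(\theta,w)$ in terms of $(\tilde{\theta},\tilde{w},t)$. Together with \eqref{eq:t}, this shows that each pair is an analytic function of the other pair and its first shift. From \eqref{eq:T} we obtain
\[
(\tilde{\theta}-\theta)+(\tilde{\theta}^{j}-\theta^{j})\,\tilde{w}=\theta^{j}B_{0}(\theta)\,t\,.
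\]
The left-hand side is a unit multiple of $\tilde{\theta}-\theta$, and $\theta^{N-j}$ divides $B_{0}(\theta)$. Therefore
\begin{equation}
\theta^{N}\mid\tilde{\theta}-\theta\,,\qquad\theta^{N-j}\mid\tilde{w}-w\,.\label{eq:close}
\end{equation}
In particular, $\tilde{\theta}$ is a unit multiple of $\theta$.

\emph{The new relation.} We treat
\begin{equation}
\theta,\ \theta_{+},\ w_{+},\ t_{+},\ v\label{eq:five}
\end{equation}
as independent variables. The identities obtained in this way remain true when the actual functions are substituted. With $\varepsilon=\theta_{+}^{j}w_{+}$ and $\omega=\theta_{+}^{N}v$, the other quantities are
\begin{gather*}
w=\theta_{+}A+B\varepsilon+\omega\,,\qquad t=\theta_{+}+\varepsilon\,,\\
(\tilde{\theta},\tilde{w})=T(\theta,w,t)\,,\quad(\tilde{\theta}_{+},\tilde{w}_{+})=T(\theta_{+},w_{+},t_{+})\,.
\end{gather*}
All congruences below are modulo $\theta_{+}^{N}$ in the ring of analytic germs in \eqref{eq:five}. We have $\omega\equiv0$, and also $\varepsilon^{2}\equiv0$ since $2j\geq N$.

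Put $A'=A-B_{0}$ and write $B-B_{0}=\theta_{+}B'$, where $B'\in\mathfrak{m}^{N-j-1}$. Then
\begin{equation}
\tilde{w}=\theta_{+}A'(\theta,\theta_{+})+\theta_{+}\varepsilon\,B'(\theta,\theta_{+})+\omega\,.\label{eq:wt}
\end{equation}
It remains to replace the old variables on the right-hand side by the new ones. The function $\tilde{\theta}$ is analytic in $(\theta,\theta_{+},\varepsilon,\omega)$. By \eqref{eq:close} it can be solved for $\theta$ in the form
\[
\theta=\tilde{\theta}+\tilde{\theta}^{N}h(\tilde{\theta},\theta_{+},\varepsilon,\omega)
\]
with an analytic germ $h$. Expanding $h$ in $\varepsilon$ and $\omega$ gives
\[
\theta\equiv\psi+\tilde{\theta}^{N}h_{1}\varepsilon\,,\qquad\psi=\tilde{\theta}+\tilde{\theta}^{N}h_{0}\,,
\]
where $h_{0}$ and $h_{1}$ depend only on $(\tilde{\theta},\theta_{+})$. We insert this into \eqref{eq:wt} and use $\varepsilon^{2}\equiv0$. The result is
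\[
\tilde{w}\equiv\theta_{+}\tilde{A}(\tilde{\theta},\theta_{+})+\theta_{+}^{j+1}\tilde{B}(\tilde{\theta},\theta_{+})\,w_{+}
\]
with
\begin{align*}
\tilde{A} & =A'(\psi,\theta_{+})\\
\tilde{B} & =B'(\psi,\theta_{+})+\tilde{\theta}^{N}h_{1}\,(\partial_{\theta}A')(\psi,\theta_{+})\,.
\end{align*}
Since $\psi$ is divisible by $\tilde{\theta}$, we have $\tilde{B}\in\mathfrak{m}^{N-j-1}$. Applying \eqref{eq:close} to $T(\theta_{+},w_{+},t_{+})$ shows that
\[
\tilde{\theta}_{+}\equiv\theta_{+}\,,\qquad\tilde{\theta}_{+}^{j+1}\tilde{w}_{+}\equiv\theta_{+}^{j+1}w_{+}\,,
\]
and that $\tilde{\theta}_{+}^{N}$ is a unit multiple of $\theta_{+}^{N}$. Consequently,
\begin{equation}
\tilde{w}=\tilde{\theta}_{+}\tilde{A}(\tilde{\theta},\tilde{\theta}_{+})+\tilde{\theta}_{+}^{j+1}\tilde{B}(\tilde{\theta},\tilde{\theta}_{+})\,\tilde{w}_{+}+\tilde{\theta}_{+}^{N}\tilde{v}\label{eq:newlevel}
\end{equation}
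for an analytic function $\tilde{v}$ of the variables \eqref{eq:five}. This is \eqref{eq:level} with $j+1$ in place of $j$.

\emph{Recovering $v$.} Set $\theta=w_{+}=t_{+}=0$. Then \eqref{eq:close} gives $\tilde{\theta}=0$ and
\[
\tilde{w}=w=\theta_{+}A(0,\theta_{+})+\theta_{+}^{N}v\,.
\]
Moreover, $(\tilde{\theta}_{+},\tilde{w}_{+})=(\theta_{+},0)$ and $\tilde{A}(0,\theta_{+})=A(0,\theta_{+})$. Comparison with \eqref{eq:newlevel} shows that $\tilde{v}=v$ on this subspace. Hence $\tilde{v}=0$ and $\partial_{v}\tilde{v}=1$ at the origin, and $v$ is an analytic function of $(\theta,\theta_{+},w_{+},t_{+},\tilde{v})$. The first four arguments are analytic functions of $(\tilde{\theta},\tilde{w})$ and its shifts. Thus the old triple, and with it $x$ and $u$, can be expressed analytically by the new triple and its shifts.

\end{document}
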